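# Learning and Planning in Quasi-Polynomially Many Episodes from One Random Projection per Time Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed predictive state representations rest on the idea that a few random linear measurements of a predictive state carry enough information for learning and planning. We show that one measurement per time step suffices for quasi-polynomial sample complexity.

Consider an unknown episodic system with horizon $H$ and an $n$-dimensional linear state whose dynamics are bounded by a constant $\Lambda$. Every POMDP has $\Lambda=1$, and every system of rank $n$ has coordinates with $\Lambda=n$. The agent may end an episode by reading one bit whose mean is a linear function of the state. The weights are unknown and are randomly perturbed, independently at each time step. We learn a model that is $\varepsilon$-accurate under every policy from $B^{O(\log H)}/\varepsilon^2$ episodes, where $B$ is polynomial in the problem parameters and $\log(1/\varepsilon)$. No sparsity, observability, reachability or knowledge of core tests is assumed.

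As a consequence, every finite POMDP, even with two observations and arbitrary transitions, is learnable from quasi-polynomially many episodes after independent inverse-polynomial perturbations of its emission probabilities at each time step. The worst case requires exponentially many. Under an added reachability condition our bound is polynomial. The guarantees concern episodes and not running time.

## 1. Introduction

An agent in a partially observable system must find out what its actions do without seeing the state that they change. Predictive state representations (PSRs) describe this state by predictions of future experiments, called tests (Littman et al., 2002). A small set of core tests determines all other predictions linearly. The core tests may, however, be long and unknown to the agent.

### 1.1 From Core Tests to Random Projections

Hamilton, Milani Fard and Pineau (2014) replace the core tests by random linear combinations of tests, fit a model to these measurements, and plan in it. Their analysis assumes sparse predictive states and suggests a number of projections proportional to the sparsity times the logarithm of the rank. It bounds prediction error on data gathered by a fixed blind policy.

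This leaves a basic question. How many random measurements of the state does an agent need in order to learn to act well?

### 1.2 Exploration Before Model-Learning

Planning needs a model that is accurate under policies the agent has not yet tried. Blind sampling can miss the relevant states for exponentially long, and in a combination lock with uninformative observations so does every other strategy (Krishnamurthy et al., 2016).

General sample-efficient methods for PSRs exclude such systems by assuming a known, well-conditioned set of tests that determines the state (Chen et al., 2023). A projection to one dimension discards all but one of the $n$ state directions, so it is far from providing such a set.

### 1.3 Learning from One Projection

We prove that one random projection at each time step nevertheless suffices to explore and learn the whole system, at quasi-polynomial cost in episodes (Theorem 2).

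The reason is a stability property. The projected predictions form a system-dynamics matrix whose minors are polynomials in the projection weights. At random weights, a small change of the weights can hardly increase the largest minor. Consequently, a small family of experiments built from the largest minors detects every small change of the weights that has a noticeable effect under any policy. Changing the weights by $\mathbf v$ adds the $\mathbf v$-component of the state to the measurement. These experiments therefore visit every noticeably reachable direction $\mathbf v$, although the agent measures only one.

Applied at every time step, this argument would lose a polynomial factor in accuracy $H$ times. A recursion on time intervals incurs the loss only $O(\log H)$ times.

Section 2 describes the systems, Section 3 the algorithm, and Section 4 its analysis. Section 5 treats planning and smoothed POMDPs, and Section 6 discusses earlier work. The main proofs are in the appendix.

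## 2. Predictive State Representations

### 2.1 Notation

The observation set $\mathcal O$ and action set $\mathcal A$ are finite, and $H\ge2$. A *step* $z=(o,a)\in\mathcal Z=\mathcal O\times\mathcal A$ is an observation followed by an action. A *history* is a sequence of at most $H$ steps. We write $\mathbb P(h)$ for the probability of the observations in $h$ when its actions are executed.

We identify a policy of length $t$ with its weights $\pi(h)$, the product of the probabilities it gives to the actions in $h$. These are exactly the nonnegative functions on histories of length at most $t$ that satisfy
$$\pi(\emptyset)=1,\qquad \sum_a\pi(h\,(o,a))=\pi(h)\quad\text{for all }|h|<t\text{ and all }o .$$
An average of policies is thus a policy. Under $\pi$, history $h$ has probability $\pi(h)\mathbb P(h)$. Running $\pi$ and then $\pi'$ gives the policy $(\pi\otimes\pi')(hu)=\pi(h)\pi'(u)$. For $\phi:\mathcal Z^t\to\mathbb R$, put
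$$\|\phi\|_\pi=\sum_{h\in\mathcal Z^t}\pi(h)|\phi(h)| .$$

Every compact subset of a $d$-dimensional space contains at most $d$ linearly independent elements that express all its elements with coefficients in $[-1,1]$. These form a *barycentric spanner* (Awerbuch and Kleinberg, 2008).

### 2.2 The Linear Model

An $n$-dimensional representation of the system consists of vectors $\mathbf x_\emptyset,\mathbf m_t\in\mathbb R^n$ and matrices $\mathbf M_{t,z}\in\mathbb R^{n\times n}$ such that, for $h=z_1\cdots z_t$,
$$\mathbf x_h=\mathbf M_{t,z_t}\cdots\mathbf M_{1,z_1}\mathbf x_\emptyset,\qquad \mathbb P(h)=\mathbf m_t^\top\mathbf x_h .$$
The state after $h$ is $\mathbf x_h/\mathbb P(h)$. For a sequence $u$ of steps leading from time $j$ to time $t$, let $\mathbf M_u$ be the product of its matrices.

For $\Lambda\ge1$, the representation is **$\Lambda$-bounded** if $\|\mathbf x_h\|_1\le\mathbb P(h)$, $\|\mathbf m_t\|_\infty\le\Lambda$, and
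$$\sum_{u\in\mathcal Z^{t-j}}\pi(u)\|\mathbf M_u\mathbf x\|_1\le\Lambda\|\mathbf x\|_1\tag{1}$$
for all $j\le t$, all policies $\pi$ of length $t-j$, and all $\mathbf x\in\mathbb R^n$.

### 2.3 Bounded Representations

Boundedness only restricts the choice of coordinates. The *rank* of a system is the largest rank, over $t$, of the matrices $[\mathbb P(hu)]_{h\in\mathcal Z^t,\,u\in\mathcal Z^{H-t}}$.

**Proposition 1.** *The belief representation of an $n$-state POMDP is $1$-bounded. Every system of rank at most $n$ has an $n$-bounded representation of dimension $n$.*

In the second case, each coordinate is a scaled prediction of the outcome of a future experiment. That experiment may last until the end of the episode.

## 3. Compression to a Single Test

### 3.1 Foundations: Random Probes

At any time $1\le t<H$, the agent may end the episode by reading a *probe*. After history $h$, the probe returns $Y\in\{-1,1\}$ with
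$$\mathbb E[Y\mid h]=\boldsymbol\xi_t^\top\mathbf x_h/\mathbb P(h),\qquad\boldsymbol\xi_t\in[-1,1]^n .$$
The vectors $\boldsymbol\xi_t$ are drawn once, before learning begins. The agent knows neither them nor the representation. We write $f_{\mathbf v}(h)=\mathbf v^\top\mathbf x_h$, with the length of $h$ given by the context.

The probes are **$\sigma$-smooth** if the following holds for each $t$. Conditionally on $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{t-1}$ and on the representation through step $t$, the coordinates of $\boldsymbol\xi_t$ are independent and have densities at most $1/(2\sigma)$.

For example, an adversary may fix the system and arbitrary weights in $[-1+\sigma,1-\sigma]$, after which each weight receives independent noise uniform on $[-\sigma,\sigma]$. The definition also lets later dynamics depend on earlier probe weights, which Section 5 uses.

### 3.2 Covers, Rows and Columns

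Fix a policy $\mu$ of length $s$, called the *roll-in*. For $j\ge s$, let $\Pi_j(\mu)$ be the set of policies of length $j$ that extend $\mu$. For $\phi:\mathcal Z^j\to\mathbb R$ put
$$\|\phi\|_*=\max_{\pi\in\Pi_j(\mu)}\|\phi\|_\pi .$$
A policy $\nu\in\Pi_j(\mu)$ is a **$(C,\eta)$-cover** at time $j$, relative to $\mu$, if
$$\|f_{\mathbf v}\|_*\le C\|f_{\mathbf v}\|_\nu+\eta\|\mathbf v\|_\infty\qquad\text{for all }\mathbf v\in\mathbb R^n .\tag{2}$$
Exploration amounts to finding covers.

Now also fix an end time $t>s$ and a *cut* $j$ with $s\le j\le t$.

- A **row** is a function $L:\mathcal Z^j\to\mathbb R$ with $|L|\le\pi_L$ for some $\pi_L\in\Pi_j(\mu)$.
- A **column** is a function $R:\mathcal Z^{t-j}\to\mathbb R$ with $|R|\le\pi_R$ for some policy $\pi_R$ of length $t-j$.

We fix one such policy for each row and column. The columns at cut $t$ are the numbers in $[-1,1]$. For $f:\mathcal Z^t\to\mathbb R$ and $\rho:\mathcal Z^{t-j}\to\mathbb R$, define
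$$(f\rho)(h)=\sum_u\rho(u)f(hu),\qquad f(L,\rho)=\sum_hL(h)(f\rho)(h).$$
If $\rho$ is defined at cut $j+1$, then $z\cdot\rho$ is the function at cut $j$ that sends $zu$ to $\rho(u)$ and vanishes on sequences not beginning with $z$. It is a column whenever $\rho$ is. The definitions give
$$\|f\rho\|_*=\max_L|f(L,\rho)|,\qquad \|fR\|_\pi\le\|f\|_{\pi\otimes\pi_R},\qquad\|f(z\cdot\rho)\|_*\le\|f\rho\|_* .\tag{3}$$

Both subroutines below select lists $\mathcal S_j$ of columns at the cuts $s\le j<t$. We always take $\mathcal S_t=(1)$. We write $\mathcal T_j$ for the list consisting of $\mathcal S_j$ and all $z\cdot S$ with $z\in\mathcal Z$ and $S\in\mathcal S_{j+1}$.

### 3.3 The Learning Algorithm

The algorithm uses an accuracy $\zeta\in(0,1)$ and an integer $k\ge\max(n,2)$ satisfying
$$2^k>(1+4k/\zeta)^n .\tag{4}$$
Put $K=k(1+|\mathcal Z|)$ and $p=1/(4K)$. All remaining parameter values are given in Section 4.4.

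#### 3.3.1 Learning from Covers

The first subroutine estimates $f=f_{\boldsymbol\xi_t}$. It also estimates $f=\mathbb P=f_{\mathbf m_H}$, if we take $t=H$ and $Y=1$.

Let $\mathcal F$ be the finite set of functions $h\mapsto\mathbf v^\top\mathbf M_{t,z_t}\cdots\mathbf M_{1,z_1}\mathbf x$ whose parameters lie in $[-\Lambda,\Lambda]$ and are integer multiples of
$$\zeta\big/\big((H+2)(n\Lambda|\mathcal Z|)^{H+1}\big).$$
Each member has rank at most $n$ at every cut, and $\log|\mathcal F|$ is polynomial in $n,|\mathcal Z|,H,\log(\Lambda/\zeta)$. The true parameters lie in $[-\Lambda,\Lambda]$, and each $f(h)$ is a sum of $n^{t+1}$ products of $t+2$ of them. Rounding them towards zero therefore gives $f^\circ\in\mathcal F$ with $\sum_h|f^\circ(h)-f(h)|\le\zeta$.

The subroutine keeps a set $\mathcal V\subseteq\mathcal F$ of candidates. To **check** a policy $\pi$, it runs $\pi$ for $N$ episodes. It then deletes each $\phi\in\mathcal V$ for which $\sum_h\pi(h)g(h)\phi(h)$ differs from the empirical mean of $g(h)Y$ by more than $2\zeta$, for some $g=\operatorname{sign}(\phi_1-\phi_2)$ with $\phi_1,\phi_2\in\mathcal F$.

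The survivors always have $\|\cdot\|_\pi$-diameter at most $4\zeta$. By Hoeffding's inequality, a check deletes $f^\circ$ with probability at most $2|\mathcal F|^2e^{-N\zeta^2/2}$.

**Algorithm 1: Learn.** The inputs are $\mu$, $t$, policies $\nu_s=\mu,\nu_{s+1},\dots,\nu_{t-1}$, and constants $C'\ge1$ and $\eta'\ge0$. Put $\kappa=\Lambda^2\eta'+2C'\zeta$.

1. Let $\mathcal V$ consist of those $\phi\in\mathcal F$ with $\|\phi\|_*\le2$ that satisfy
$$\|\phi\rho\|_*\le C'\|\phi\rho\|_{\nu_j}+\kappa\sum_i|c_i|\tag{5}$$
for every cut $s\le j<t$ and every finite combination $\rho=\sum_ic_iR_i$ of columns at that cut.
2. Call $\pi\in\Pi_t(\mu)$ *splitting* if every subset of $\mathcal V$ with $\|\cdot\|_\pi$-diameter at most $4\zeta$ has fewer than $(1-p)|\mathcal V|$ elements. While a splitting policy exists, check one.
3. For each column $R$ at each cut $s\le j<t$, fix a set $\mathcal V_R\subseteq\mathcal V$ with at least $(1-p)|\mathcal V|$ elements and diameter at most $4\zeta$ under $\nu_j\otimes\pi_R$. Start with $\mathcal S_j$ empty. Call $R$ *spanned* if
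$$\Big\|\phi\Big(R-\sum_{S\in\mathcal S_j}\alpha_SS\Big)\Big\|_{\nu_j}\le\zeta$$
for some coefficients $|\alpha_S|\le1$ and some $\phi\in\mathcal V_R\cap\bigcap_{S\in\mathcal S_j}\mathcal V_S$. While some column is not spanned, append it to $\mathcal S_j$.
4. Check $\nu_j\otimes\pi_T$ for all $s\le j<t$ and $T\in\mathcal T_j$. If this deletes at least a fraction $p$ of $\mathcal V$, go to step 2. Otherwise return any survivor $\hat f$.

If $\mathcal V$ is ever empty, the subroutine returns the zero function.

#### 3.3.2 Designing a New Cover

For $\tau>0$, define the *volume* of a function $f$ at cut $j$ by
$$\operatorname{Vol}_j(f)=\max_{0\le r\le n}\ \max_{L_1,\dots,L_r,\ R_1,\dots,R_r}\tau^{-r}\big|\det[f(L_a,R_b)]_{a,b\le r}\big| .$$
The empty determinant equals $1$.

**Algorithm 2: Design.** The inputs are $\mu$, $t$, an estimate $\hat f$, and $\tau$.

1. For each $s\le j<t$, choose rows $\mathcal P_j$ and columns $\mathcal S_j$ attaining $\operatorname{Vol}_j(\hat f)$.
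2. Return the average of the policies $\pi_L\otimes\pi_T$ over $s\le j<t$, $L\in\mathcal P_j$ and $T\in\mathcal T_j$. If there are none, return any member of $\Pi_t(\mu)$.

#### 3.3.3 Exploring an Interval

**Algorithm 3: Explore$(\mu,s,t)$.** The output is a list of policies $\nu_{s+1},\dots,\nu_t$ extending $\mu$.

1. If $t=s+1$, return $\mu$ followed by a uniformly random action.
2. Put $m=\lfloor(s+t)/2\rfloor$. Obtain $\nu_{s+1},\dots,\nu_m$ from Explore$(\mu,s,m)$.
3. Obtain $\nu'_{m+1},\dots,\nu'_t$ from Explore$(\nu_m,m,t)$.
4. For each $j=m+1,\dots,t$, run Learn on $f_{\boldsymbol\xi_j}$ with roll-in $\mu$ and policies $\mu,\nu_{s+1},\dots,\nu_m,\nu'_{m+1},\dots,\nu'_{j-1}$. Apply Design to the estimate to obtain $\nu_j$.

The full algorithm runs Explore$(\emptyset,0,H-1)$. It then uses the resulting policies in Learn to estimate $\mathbb P$ and each $f_{\boldsymbol\xi_t}$.

## 4. Theoretical Analysis of the Learning Algorithm

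### 4.1 Sample Complexity

The agent is given $n,\Lambda,\sigma$ and $\varepsilon,\delta\in(0,1)$. Put
$$B=\frac{n|\mathcal A||\mathcal O|H\Lambda\ln(3/\varepsilon)}{\sigma\delta}.$$

**Theorem 2.** *There is an absolute constant $c$ with the following property. Suppose the system has a $\Lambda$-bounded representation of dimension $n$ with $\sigma$-smooth probes. The algorithm uses at most*
$$B^{c\log H}/\varepsilon^2$$
*episodes. With probability at least $1-\delta$ over the draw of the instance and the episodes, it returns a linear model $\hat{\mathbb P}$ of dimension $n$ with*
$$\sum_{h\in\mathcal Z^H}\pi(h)\,|\hat{\mathbb P}(h)-\mathbb P(h)|\le\varepsilon\qquad\text{for every policy }\pi .$$
*It also estimates every $f_{\boldsymbol\xi_t}$ to accuracy $\varepsilon$ under every policy.*

The exponent $\log H$ enters the proof through directions that can be reached only with very small weight. For $\gamma\in(0,1]$, call the representation **$\gamma$-reachable** if, for every $t<H$ and every $\mathbf v$, there is a $\mathbf v'$ with
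$$f_{\mathbf v'}=f_{\mathbf v}\ \text{ on }\mathcal Z^t,\qquad \gamma\|\mathbf v'\|_\infty\le\max_\pi\|f_{\mathbf v}\|_\pi .$$
This condition asserts that good exploratory policies exist. It does not supply them.

**Theorem 3.** *If the representation in Theorem 2 is also $\gamma$-reachable for a known $\gamma$, the same guarantee can be achieved with $\operatorname{poly}(B,\log(2/\gamma))\,(\varepsilon^{-2}+\gamma^{-2})$ episodes.*

### 4.2 Preliminaries

The first lemma bounds a function under all policies by its one-step residuals. Suppose each list $\mathcal S_j$ has at most $k$ columns. Suppose also that each column $R$ at cut $j$ is assigned a combination $\overline R$ of $\mathcal S_j$ with coefficients in $[-1,1]$. We require $\overline0=0$, and $\overline R=R$ at cut $t$.

For a column $R$ at a cut $j<t$, each $R_z(u)=R(zu)$ is a column at cut $j+1$. Define the residual
$$D(R)=\overline R-\sum_zz\cdot\overline{R_z}=(\overline R-R)+\sum_zz\cdot(R_z-\overline{R_z}).\tag{6}$$
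It is a combination of the at most $K$ columns of $\mathcal T_j$, with coefficients in $[-1,1]$.

**Lemma 4.** *For every $\phi:\mathcal Z^t\to\mathbb R$,*
$$\|\phi\|_*\le\sum_{S\in\mathcal S_s}\|\phi S\|_\mu+K\sum_{j=s}^{t-1}\ \sup_{R\text{ at cut }j}\|\phi D(R)\|_* .$$

The second lemma is where the randomness of the probes enters.

**Lemma 5.** *Let $\Phi=\sup_q|q|$, where $q$ ranges over a family of real polynomials on $\mathbb R^n$ of degree at most $n$. Assume that the family has uniformly bounded coefficients and contains the constant $1$. Let $\boldsymbol\xi\in[-1,1]^n$ have independent coordinates with densities at most $1/(2\sigma)$. For every $\lambda>0$,*
$$\Pr\Big[\sup_{\|\mathbf w\|_\infty\le\lambda}\Phi(\boldsymbol\xi+\mathbf w)>2\Phi(\boldsymbol\xi)\Big]\le3n^2\sqrt{\lambda/\sigma}.$$

The bound does not depend on the size of the family, so it handles all rows and columns at once. Call $\boldsymbol\xi_t$ **$\lambda$-stable** for $(\mu,\tau)$ if
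$$\operatorname{Vol}_j(f_{\boldsymbol\xi_t+\mathbf w})\le2\operatorname{Vol}_j(f_{\boldsymbol\xi_t})\qquad\text{for all }s\le j<t\text{ and }\|\mathbf w\|_\infty\le\lambda .$$

### 4.3 Error of One Round

**Lemma 6.** *Learn makes $O(HK^2\log|\mathcal F|)$ checks. If its input policies are $(C',\eta')$-covers relative to $\mu$ and no check deletes $f^\circ$, then*
$$\|\hat f-f\|_*\le15HK^2C'\kappa .$$

The next result is the central step. Knowledge of one random component of the state yields a policy that covers all components.

**Theorem 7.** *Suppose $\boldsymbol\xi_t$ is $\lambda$-stable for $(\mu,\tau)$, and $\hat f\in\mathcal F$ satisfies $\|\hat f-f_{\boldsymbol\xi_t}\|_*\le\tau/(20n^2)$. Then Design returns a $(C,\eta)$-cover at time $t$ relative to $\mu$, where*
$$C=240H^2n^4K^3,\qquad\eta=12HnK^2\tau/\lambda .$$

The constant $C$ does not depend on the quality of the covers used to learn $\hat f$. The theorem also holds for every sufficiently accurate $\hat f$, however that estimate depends on $\boldsymbol\xi_t$.

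### 4.4 Error Propagation

**Lemma 8.** *Let $\mu'$ be a $(C,\eta)$-cover at time $m$ relative to $\mu$. Let $\nu$ be a $(C,\eta)$-cover at time $j>m$ relative to $\mu'$. Then $\nu$ is an $(nC^2,\,n(\Lambda+C)\eta)$-cover at time $j$ relative to $\mu$.*

Joining two intervals thus squares the multiplicative constant, and Theorem 7 restores it to $C$. Each level of the recursion multiplies the additive error by one polynomial factor. With $C$ as in Theorem 7, set
$$C'=2nC^2,\qquad\lambda=\sigma\Big(\frac{\delta}{6n^2H^3}\Big)^2,$$
$$\Delta=15HK^2C'\big(n\Lambda^2(\Lambda+C)+2C'\big),\qquad\Gamma=240Hn^3K^2\Delta/\lambda .$$

A *round at level* $\eta\ge\zeta$ runs Learn with $\eta'=n(\Lambda+C)\eta$ and then Design with $\tau=20n^2\Delta\eta$. Lemma 6 and Theorem 7 give the following statement.

> **(R)** Suppose the input policies are $(C',n(\Lambda+C)\eta)$-covers and $f^\circ$ is not deleted. Then Learn has error at most $\Delta\eta$. If the probe is also $\lambda$-stable, Design returns a $(C,\Gamma\eta)$-cover.

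For Theorem 2 we take $d=\lceil\log_2H\rceil$ and $\zeta=\varepsilon\Gamma^{-d-1}$. A call of Explore with $\lceil\log_2(t-s)\rceil=\ell\ge1$ performs its rounds at level $\Gamma^{\ell-1}\zeta$. The final calls of Learn use level $\Gamma^d\zeta$. Appendix A.7 chooses $k$ and $N$ and completes the proof.

## 5. Planning with the Learned Model

Let $r:\mathcal Z^H\to[0,1]$ be any reward function, possibly chosen after learning. Let $\hat\pi$ maximize $\sum_h\pi(h)\hat{\mathbb P}(h)r(h)$. By Theorem 2, this objective is within $\varepsilon$ of the true value of every policy, so $\hat\pi$ is $2\varepsilon$-optimal. This holds even if $\hat{\mathbb P}$ has negative entries.

In a POMDP, the ordinary observations can serve as probes.

**Corollary 9.** *Fix an $n$-state POMDP's initial distribution and transition matrices arbitrarily, and fix a known set $\mathcal O^+\subset\mathcal O$. Let its emission matrices $E_1,\dots,E_H$ be independent. Suppose that, for each $t$, the $n$ probabilities $E_t(\mathcal O^+\mid i)$ are independent with densities at most $1/\sigma$.*

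*Then, with $\Lambda=1$ in the definition of $B$, an agent using $B^{c\log H}/\varepsilon^2$ ordinary episodes attains the guarantee of Theorem 2. In particular, with probability at least $1-\delta$, it obtains a $2\varepsilon$-optimal policy for every reward function $r:\mathcal Z^H\to[0,1]$.*

*Proof.* For $h$ of length $t$, the vector $\mathbf x_h/\mathbb P(h)$ is the distribution of the state that emits $o_{t+1}$. Let $Y=1$ if $o_{t+1}\in\mathcal O^+$ and $Y=-1$ otherwise, and discard the rest of the episode. This is a probe with weights $\xi_{t,i}=2E_{t+1}(\mathcal O^+\mid i)-1$. The representation through step $t$ and the earlier probe weights involve only $E_1,\dots,E_t$. Hence the probes are $\sigma$-smooth, and Proposition 1 and Theorem 2 apply. ∎

The corollary permits $|\mathcal O|=2$ for any number of states. The transitions are not perturbed and may be singular, dense or deterministic.

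## 6. Discussion

### 6.1 Scope of the Result

What is compressed here is the measurement. The learned model still has dimension $n$. The subroutines search over very large sets, and we make no claim of computational efficiency.

Some assumption on the probe weights is necessary, since zero weights leave the combination-lock lower bound intact.

Random probes do not create short core tests, as the following example shows. Take one observation, $q\ge3$ actions, $q$ live states, one dead state, and $H>q$. The first action chooses a live state. Afterwards a secret action at each time preserves the state, and all other actions lead to the dead state.

A test at time $1$ is an action string followed by a probe. As a function of the live state, its prediction is constant if the string departs from the secret. Otherwise it is given by one of the vectors $\boldsymbol\xi_t$. All tests together almost surely span $q$ dimensions, so every core set must contain a test that follows the secret for at least $q-2$ steps. A core set valid for all secrets therefore contains at least $q^{q-2}$ action strings.

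### 6.2 Related Work

**Exploration under partial observability.** Polynomial sample bounds are known for undercomplete and weakly revealing POMDPs (Jin et al., 2020; Liu et al., 2022). They are also known for regular, well-conditioned and B-stable PSRs (Zhan et al., 2023; Liu et al., 2023; Chen et al., 2023). The bound of Chen et al. assumes known core tests and is proportional to the number of action strings they contain. That number is exponential in the example above.

Lee et al. (2023) remove observability assumptions by revealing the hidden states after each episode. Our agent receives at most one noisy bit about the state beyond its observations.

**Random and smoothed outputs.** Sharan et al. (2017) learn overcomplete hidden Markov models with random emissions when the transitions are sparse, well-conditioned and have little mass on short cycles. Bhaskara et al. (2019) treat smoothed emissions with sparse, well-conditioned transitions. Both recover parameters of time-invariant models in polynomial time, and neither involves exploration. For deterministic automata, random labels were used by Freund et al. (1997) and Angluin et al. (2009). Our bounded-density model of smoothing follows Beier and Vöcking (2006).

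**Techniques.** Several ingredients have earlier sources.

- Combining access sequences, one step and distinguishing suffixes goes back to conformance testing (Chow, 1978) and automata learning (Angluin, 1981).
- Step 4 of Learn adapts the majority-certificate method of Hegedűs (1995). The checks use the comparison method of Yatracos (1985).
- Spanners are central to learning low-rank sequence models from conditional queries (Liu and Moitra, 2025).
- The interpolation estimate in Appendix A.5 is the maximum-volume principle of Goreinov and Tyrtyshnikov (2001). Savostyanov (2014) combined it with recursive halving for tensor trains, with a similar logarithmic exponent.
- Lemma 5 uses the classical factorization argument behind Cartan-type estimates. In exact arithmetic, the use of a maximum-rank element to control a whole space of matrices goes back to Flanders (1962).

To our knowledge, the new steps are the deduction of a cover from stability of volume and the recursion that removes the need for reachability.

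### 6.3 Future Directions

We have not proved a polynomial bound without reachability, and we have no lower bound showing that the exponent $\log H$ is needed. The obstacle to our proof is that a roll-in chosen after reading a probe may depend on that probe's weights, so Lemma 5 no longer applies to it. For the same reason, the result does not cover a single projection reused at all time steps.

## Appendix A.

### A.1 Proof of Proposition 1

For a POMDP with column-stochastic transition matrices $\mathbf T_{t,a}$, take
$$\mathbf M_{t,(o,a)}=\mathbf T_{t,a}\operatorname{diag}(E_t(o\mid\cdot)),\qquad\mathbf m_t=\mathbf 1,$$
and let $\mathbf x_\emptyset$ be the initial distribution. The matrices are nonnegative, and their policy-weighted sums preserve total mass. This gives $\|\mathbf x_h\|_1=\mathbb P(h)$ and (1) with $\Lambda=1$.

For a system of rank at most $n$, use columns with end time $H$. At each cut $j$, choose columns $R_{j,1},\dots,R_{j,r_j}$, with $r_j\le n$, such that the functions $\mathbb PR_{j,i}$ form a barycentric spanner of all the functions $\mathbb PR$. Put $(\mathbf x_h)_i=(\mathbb PR_{j,i})(h)/n$ and pad with zeros. Since $|(\mathbb PR)(h)|\le\mathbb P(h)$, we have $\|\mathbf x_h\|_1\le\mathbb P(h)$.

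For every column $R$,
$$(\mathbb PR)(h)=n\,\boldsymbol\alpha^\top\mathbf x_h\qquad\text{for some }\boldsymbol\alpha\text{ with }\|\boldsymbol\alpha\|_\infty\le1 .\tag{7}$$
Taking $R$ to be a policy gives $\mathbf m_j$. Taking $R=z\cdot R_{j+1,i}$ gives the rows of $\mathbf M_{j+1,z}$. We set the entries in padded rows and columns to zero.

Fix $\pi$, $\mathbf x$ and $i\le r_t$. Choose signs $g(u)$ such that
$$\sum_u\pi(u)|(\mathbf M_u\mathbf x)_i|=\sum_u\pi(u)g(u)(\mathbf M_u\mathbf x)_i .$$
With these signs fixed, the right side is a linear functional. Its value at $\mathbf x_h$ is $(\mathbb PR)(h)/n$ for the column $R(uu')=\pi(u)g(u)R_{t,i}(u')$. The vectors $\mathbf x_h$ span the unpadded coordinates, so by (7) the functional has coefficients in $[-1,1]$. Its value at $\mathbf x$ is at most $\|\mathbf x\|_1$. Summing over $i$ proves (1) with $\Lambda=n$. ∎

### A.2 Proof of Lemma 4

By backward induction, $\|\phi\|_*$ is attained by a policy $\pi$ that is deterministic after time $s$. For $h$ of length $j\ge s$ with $\pi(h)>0$, define the column
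$$R^h(u)=\frac{\pi(hu)}{\pi(h)}\operatorname{sign}\phi(hu),$$
and put
$$V_j=\sum_{h\in\mathcal Z^j:\ \pi(h)>0}\pi(h)\,\big(\phi\overline{R^h}\big)(h).$$
Then $V_t=\|\phi\|_*$ and $|V_s|\le\sum_{S\in\mathcal S_s}\|\phi S\|_\mu$.

For each $z$, either $\pi(hz)=\pi(h)$ and $(R^h)_z=R^{hz}$, or $\pi(hz)=0$ and $(R^h)_z=0$. Since $\overline 0=0$,
$$V_j-V_{j+1}=\sum_h\pi(h)\big(\phi D(R^h)\big)(h).$$
The residuals $D(R^h)$ lie in the span of $\mathcal T_j$, which has dimension at most $K$. Choose a barycentric spanner $D_1,D_2,\dots$ among them. Then
$$|V_j-V_{j+1}|\le\sum_i\sum_h\pi(h)|(\phi D_i)(h)|\le K\sup_R\|\phi D(R)\|_* .$$
Sum over $j$. ∎

### A.3 Proof of Lemma 5

First let $\Psi=\sup|q|$ for such a family in one variable, and put $\Psi^+(y)=\sup_{|w|\le\lambda}\Psi(y+w)$. We claim that, if $y\in[-1,1]$ has density at most $1/(2\sigma)$, then
$$\mathbb E\ln\big(\Psi^+(y)/\Psi(y)\big)\le2n\sqrt{\lambda/\sigma}.\tag{8}$$

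For any complex number $\theta$, the inequality $\ln(1+x)\le\sqrt x$ and the density bound give
$$\mathbb E\ln\Big(1+\frac{\lambda}{|y-\theta|}\Big)\le\sqrt\lambda\;\mathbb E\,|y-\operatorname{Re}\theta|^{-1/2}\le\frac{\sqrt\lambda}{2\sigma}\int_{-\sigma}^{\sigma}|x|^{-1/2}dx=2\sqrt{\lambda/\sigma}.$$

Suppose the family has $M<\infty$ members. For a positive integer $b$, the polynomial $Q=\sum_qq^{2b}$ is positive on $\mathbb R$ and has at most $2bn$ complex roots $\theta_i$, counted with multiplicity. It satisfies
$$\Psi\le Q^{1/(2b)}\le M^{1/(2b)}\Psi,\qquad \frac{Q(y+w)}{Q(y)}\le\prod_i\Big(1+\frac\lambda{|y-\theta_i|}\Big)\quad(|w|\le\lambda).$$
The left side of (8) is thus at most $2n\sqrt{\lambda/\sigma}+(\ln M)/(2b)$. Let $b\to\infty$.

For a general bounded family, finite subfamilies containing $1$ approximate $\Psi$ uniformly on compact sets. Since $\Psi\ge1$, inequality (8) passes to the limit.

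Now let $\Phi_i(\boldsymbol\xi)$ be the supremum of $\Phi(\boldsymbol\xi+\mathbf w)$ over vectors $\mathbf w$ with $\|\mathbf w\|_\infty\le\lambda$ that are supported on the first $i$ coordinates. Fix all coordinates except the $i$th. Then $\Phi_{i-1}$ is a function $\Psi$ of the above kind, and $\Phi_i=\Psi^+$. Summing (8) over $i$ gives
$$\mathbb E\ln(\Phi_n/\Phi_0)\le2n^2\sqrt{\lambda/\sigma}.$$
The logarithm is nonnegative. Markov's inequality and $2/\ln2<3$ finish the proof. ∎

### A.4 Proof of Lemma 6

**Length of the lists.** Suppose step 3 appends $k$ columns $S_1,\dots,S_k$ at cut $j$. Since $kp<1$, some $\phi$ lies in every $\mathcal V_{S_i}$. The functions $\phi S_i$ lie in a space of dimension at most $n$, and $\|\phi S_i\|_{\nu_j}\le2$.

Their $2^k$ subset sums are pairwise more than $\zeta$ apart in this seminorm. Otherwise the column of largest index on which two subsets differ would have been spanned when it was appended. All the sums lie in a ball of radius $2k$. Comparing volumes in the quotient by the null space of the seminorm gives $2^k\le(1+4k/\zeta)^n$, contrary to (4). So each list has fewer than $k$ columns.

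**Number of checks.** Each check in step 2, and each execution of step 4 except the last, deletes at least a fraction $p$ of $\mathcal V$. Step 4 makes at most $HK$ checks. This gives the stated count.

**The rounded function is a candidate.** We have $|f|\le\mathbb P$, so $\|f^\circ\|_*\le2$. Write $f=f_{\mathbf v}$ with $\|\mathbf v\|_\infty\le\Lambda$. For $\rho=\sum_ic_iR_i$ we have $f\rho=f_{\mathbf r}$, where $\mathbf r=\sum_u\rho(u)\mathbf M_u^\top\mathbf v$. By (1), $\|\mathbf r\|_\infty\le\Lambda^2\sum_i|c_i|$. Also $\|(f^\circ-f)\rho\|_*\le\zeta\sum_i|c_i|$. The cover property (2) now gives (5) for $f^\circ$.

**Residuals.** Consider the last execution of steps 3 and 4. Let $\mathcal V$ be the candidates before it and $\mathcal V'$ the survivors. Let $\overline R$ be the combination witnessing that $R$ is spanned, with $\overline0=0$. The diameter bounds and (3) give
$$\|\phi(R-\overline R)\|_{\nu_j}\le\zeta+4k\zeta\le5k\zeta\qquad\text{for all }\phi\in\mathcal V_R\cap\bigcap_{S\in\mathcal S_j}\mathcal V_S .\tag{9}$$

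Fix a column $R$ at a cut $j<t$. Consider the sets $\mathcal V'$, $\mathcal V_R$, all $\mathcal V_{R_z}$, and all $\mathcal V_S$ with $S$ in $\mathcal S_j$ or $\mathcal S_{j+1}$. Omit those belonging to cut $t$, where the approximation is exact. There are at most $3K$ sets, and each misses at most a fraction $p$ of $\mathcal V$. They therefore have a common element $\psi$.

Apply (9) at cuts $j$ and $j+1$, and (5) at cut $j+1$. By (3) and (6),
$$\|\psi D(R)\|_{\nu_j}\le5k\zeta+|\mathcal Z|(5kC'\zeta+k\kappa)\le5KC'\zeta+K\kappa .$$

Every $\phi\in\mathcal V'$ satisfies $\|(\phi-\psi)T\|_{\nu_j}\le4\zeta$ for all $T\in\mathcal T_j$. As $\kappa\ge2C'\zeta$, it follows that $\|\phi D(R)\|_{\nu_j}\le6K\kappa$. Applying (5) to $\phi$ gives
$$\|\phi D(R)\|_*\le7KC'\kappa .$$
This holds for every survivor and every $R$.

**Conclusion.** Both $\hat f$ and $f^\circ$ survive. Lemma 4, applied to their difference, gives
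$$\|\hat f-f\|_*\le\zeta+4k\zeta+14HK^2C'\kappa\le15HK^2C'\kappa .\qquad∎$$

### A.5 Proof of Theorem 7

We first record two determinant estimates. Write $f(\mathcal P,\mathcal S)$ for the matrix of values $f(L,R)$ with $L\in\mathcal P$ and $R\in\mathcal S$.

**Interpolation.** Let $f$ have rank at most $n$ at cut $j$. Suppose $\mathcal P$ and $\mathcal S$ have size $r\le n$ and
$$\tau^{-r}|\det f(\mathcal P,\mathcal S)|\ge\operatorname{Vol}_j(f)/b .$$
Then $\mathbf G=f(\mathcal P,\mathcal S)$ is invertible. By Cramer's rule, the entries of $f(L,\mathcal S)\mathbf G^{-1}$ and $\mathbf G^{-1}f(\mathcal P,R)$ have absolute value at most $b$, for every row $L$ and column $R$. Moreover,
$$\big|f(L,R)-f(L,\mathcal S)\mathbf G^{-1}f(\mathcal P,R)\big|\le b\tau .\tag{10}$$
Indeed, the left side is the absolute value of an $(r+1)\times(r+1)$ minor divided by $|\det\mathbf G|$. That minor vanishes when $r=n$.

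**Perturbation.** Suppose the entries of $f(\mathcal P,\mathcal S)$ and $\hat f(\mathcal P,\mathcal S)$ differ by at most $\tau/(10n^2)$. Expand the determinant of a sum into products of complementary minors. This gives
$$\begin{aligned}
\tau^{-r}\big|\det f(\mathcal P,\mathcal S)-\det\hat f(\mathcal P,\mathcal S)\big|
&\le\operatorname{Vol}_j(\hat f)\sum_{i=1}^r\binom ri^2\frac{i!}{(10n^2)^i}\\
&\le(e^{1/10}-1)\operatorname{Vol}_j(\hat f)\le\tfrac19\operatorname{Vol}_j(\hat f).
\end{aligned}\tag{11}$$

**Main claim.** Let $\mathcal E$ be the list of at most $HnK$ policies averaged by Design. We show that
$$\|\mathbf w\|_\infty\le\lambda\ \text{ and }\ \|f_{\mathbf w}\|_\pi\le\frac{\tau}{20n^2}\ \text{ for all }\pi\in\mathcal E
\quad\Longrightarrow\quad\|f_{\mathbf w}\|_*\le12HnK^2\tau .\tag{12}$$

Put $f'=f_{\boldsymbol\xi_t+\mathbf w}$. The hypotheses give
$$\|f'-\hat f\|_\pi\le\tau/(10n^2)\qquad\text{for all }\pi\in\mathcal E .\tag{13}$$
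Apply (11) to all minors of $f_{\boldsymbol\xi_t}$, and use stability:
$$\operatorname{Vol}_j(f')\le2\operatorname{Vol}_j(f_{\boldsymbol\xi_t})\le\tfrac{20}9\operatorname{Vol}_j(\hat f).$$
By (13), we may also apply (11) to $f'$ on the selected rows and columns:
$$\tau^{-|\mathcal P_j|}\,|\det f'(\mathcal P_j,\mathcal S_j)|\ge\tfrac89\operatorname{Vol}_j(\hat f)\ge\tfrac13\operatorname{Vol}_j(f').$$
The interpolation estimate thus holds on $(\mathcal P_j,\mathcal S_j)$ with $b=1$ for $\hat f$, and with $b=3$ for $f'$.

For $j<t$, let $\overline R$ be the combination of $\mathcal S_j$ with coefficient vector $\hat f(\mathcal P_j,\mathcal S_j)^{-1}\hat f(\mathcal P_j,R)$. Its coefficients lie in $[-1,1]$, and (10) gives $\|\hat f(R-\overline R)\|_*\le\tau$. By (3) and (6),
$$\|\hat fD(R)\|_*\le(1+|\mathcal Z|)\tau\le K\tau .$$

Since $D(R)$ is a combination of $\mathcal T_j$ with coefficients in $[-1,1]$, inequality (13) now gives $|f'(L,D(R))|\le2K\tau$ for $L\in\mathcal P_j$. For an arbitrary row $L$, apply (10) to $f'$ and to each column of $\mathcal T_j$:
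$$|f'(L,D(R))|\le3n\cdot2K\tau+3K\tau\le9nK\tau .$$

Finally, $\mu\otimes\pi_S\in\mathcal E$ for every $S\in\mathcal S_s$, so (13) gives $\sum_{S\in\mathcal S_s}\|(f'-\hat f)S\|_\mu\le\tau$. Lemma 4 yields
$$\|f'-\hat f\|_*\le\tau+10HnK^2\tau .$$
Adding $\|\hat f-f_{\boldsymbol\xi_t}\|_*\le\tau$ proves (12).

**Rescaling.** Let $\nu$ be the output of Design. Every $\pi\in\mathcal E$ satisfies $\|\cdot\|_\pi\le HnK\|\cdot\|_\nu$. For $\mathbf v\ne0$, put
$$a=\frac{\|\mathbf v\|_\infty}{\lambda}+\frac{20Hn^3K}{\tau}\|f_{\mathbf v}\|_\nu .$$
Then $\mathbf w=\mathbf v/a$ meets the hypotheses of (12). Hence $\|f_{\mathbf v}\|_*\le12HnK^2\tau a$, which is (2) with the stated constants. ∎

### A.6 Proof of Lemma 8

Fix $\mathbf v$. For each column $R$ at cut $m$ with end time $j$, put $\mathbf r_R=\sum_uR(u)\mathbf M_u^\top\mathbf v$. By (1), $\|\mathbf r_R\|_\infty\le\Lambda\|\mathbf v\|_\infty$. Choose a barycentric spanner of these vectors. It has at most $n$ elements $\mathbf r_i=\mathbf r_{R_i}$.

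Let $\pi\in\Pi_j(\mu)$, and let $h\in\mathcal Z^m$ have $\pi(h)>0$. For a suitable column $R$,
$$\sum_u\frac{\pi(hu)}{\pi(h)}|f_{\mathbf v}(hu)|=\mathbf r_R^\top\mathbf x_h\le\sum_i|\mathbf r_i^\top\mathbf x_h| .$$
Sum over $h$ with weights $\pi(h)$, and apply the cover property of $\mu'$:
$$\|f_{\mathbf v}\|_\pi\le\sum_i\big(C\|f_{\mathbf r_i}\|_{\mu'}+\eta\Lambda\|\mathbf v\|_\infty\big).$$
By (3) and the cover property of $\nu$,
$$\|f_{\mathbf r_i}\|_{\mu'}\le\|f_{\mathbf v}\|_{\mu'\otimes\pi_{R_i}}\le C\|f_{\mathbf v}\|_\nu+\eta\|\mathbf v\|_\infty .$$
Substituting proves the lemma. ∎

### A.7 Proof of Theorem 2

**Parameters.** Round $B$ up to an integer that is at least a sufficiently large absolute constant. This changes only $c$. Take $k=B^4$. Then $\Gamma\le B^{c_1}$ for an absolute constant $c_1$. With $\zeta=\varepsilon\Gamma^{-d-1}$, we have $n\log_2(1+4k/\zeta)=O(B^3)<k$, so (4) holds. Also $\log|\mathcal F|\le B^{O(1)}$.

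There are at most $H^2$ calls of Design and at most $H^2+H$ calls of Learn. By Lemma 6, the total number of checks has a deterministic bound $Q=B^{O(1)}$. Take
$$N=\big\lceil2\zeta^{-2}\ln(4Q|\mathcal F|^2/\delta)\big\rceil .$$
With probability at least $1-\delta/2$, no check deletes its rounded function. The number of episodes is at most
$$B^{O(1)}\Gamma^{2d+2}\varepsilon^{-2}\le B^{c\log H}\varepsilon^{-2}.$$

**Stability.** A call of Explore with end time $m$ uses only episodes that end by time $m$. By induction down the recursion, the roll-in $\mu$ of a call with start time $s$ is therefore computed from episodes that end by time $s$. Its distribution, given the instance, depends only on the representation through step $s$ and on $\boldsymbol\xi_1,\dots,\boldsymbol\xi_s$.

Consider a round of that call with end time $j>s$. Condition on $\mu$, on the representation through step $j$, and on $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{j-1}$. The coordinates of $\boldsymbol\xi_j$ are still independent, with densities at most $1/(2\sigma)$. The threshold $\tau$ is deterministic. At each cut $i$, the map $\boldsymbol\xi\mapsto\operatorname{Vol}_i(f_{\boldsymbol\xi})$ is now a fixed function of the kind in Lemma 5.

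Stability at one cut thus fails with probability at most $3n^2\sqrt{\lambda/\sigma}=\delta/(2H^3)$. By a union bound, the probes in all rounds are stable with probability at least $1-\delta/2$.

**Induction.** Assume both good events. We claim that a call of Explore with $\lceil\log_2(t-s)\rceil=\ell$ returns $(C,\Gamma^\ell\zeta)$-covers relative to its roll-in.

For $\ell=0$, the returned policy is an $(|\mathcal A|,0)$-cover, and $|\mathcal A|\le C$.

For $\ell\ge1$, both subintervals have length at most $2^{\ell-1}$. Their outputs are therefore $(C,\eta)$-covers relative to their own roll-ins, with $\eta=\Gamma^{\ell-1}\zeta$. By Lemma 8, every policy passed to Learn in step 4 is a $(C',n(\Lambda+C)\eta)$-cover relative to $\mu$. Statement (R) shows that $\nu_{m+1},\dots,\nu_t$ are $(C,\Gamma\eta)$-covers. The policies $\nu_{s+1},\dots,\nu_m$ already are. This proves the claim.

The top call returns $(C,\Gamma^d\zeta)$-covers relative to the empty roll-in. By (R), each final call of Learn has error at most $\Delta\Gamma^d\zeta\le\varepsilon$ under every policy. ∎

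### A.8 Proof of Theorem 3

Use the empty roll-in throughout. Suppose $\nu$ is a $(C,\gamma/2)$-cover. Applying (2) to the vector $\mathbf v'$ supplied by reachability gives
$$\|f_{\mathbf v}\|_*\le C\|f_{\mathbf v}\|_\nu+\tfrac12\|f_{\mathbf v}\|_* .$$
Hence $\nu$ is a $(2C,0)$-cover.

Take $\zeta=\min(\varepsilon,\gamma/2)/\Gamma$. Choose $k$ and $N$ as in A.7, with $\varepsilon\gamma$ replacing $\varepsilon$ in $B$. For $t=1,\dots,H-1$ in turn, perform one round at level $\zeta$ with the covers found at times $0,\dots,t-1$.

By induction these are $(2C,0)$-covers. By (R), the new policy is a $(C,\gamma/2)$-cover, and so it is again a $(2C,0)$-cover. Final calls of Learn at level $\zeta$ have error at most $\Delta\zeta\le\varepsilon$.

The failure probability is bounded as in A.7. The number of episodes is $\operatorname{poly}(B,\log(2/\gamma))\,\zeta^{-2}$, which has the stated form. ∎
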